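\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Wtwo}{\mathsf{W}_2}
\newcommand{\ERM}{\mathsf{ERM}}\newcommand{\DRO}{\mathsf{DRO}}
\newcommand{\MRO}{\mathsf{MRO}}\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\TRO}{\mathsf{TRO}}\newcommand{\CR}{\mathsf{CR}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
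\newcommand{\cG}{\mathcal{G}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bN}{\mathbf{N}}\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSigma}{\mathbf{\Sigma}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bDelta}{\mathbf{\Delta}}\newcommand{\bZero}{\mathbf{0}}
\newcommand{\clo}{\underline{c}}\newcommand{\chigh}{\overline{c}}

\title{Instance-Optimal Wasserstein-Robust Linear Regression:\\ The Sharp Factor Is Two}
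\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Wasserstein-robust regression, a linear predictor is fit to a source law and judged by its excess risk, or regret, at an unknown target law within $2$-Wasserstein distance $\eps$. Nietert and Kuhn recently showed that the minimax regret over laws with condition number at most $\kappa$ has order $\kappa\eps^2$. We strengthen this worst-case rate to a sharp guarantee for individual problems. A single semidefinite program, tilted regret optimization, comes within a factor $2$ of the optimal regret at every law with finite second moments and at every radius. No estimator has a smaller dimension-free factor. The corresponding factor is exactly $4$ for minimax regret optimization, at most $12$ for spectral-norm regularization, and of order $\sqrt m$ for distributionally robust optimization with $m$ responses. We also compute the optimal regret of each law up to a factor $6$, including laws with singular design. For the well-conditioned class, we show that the minimax regret is exactly $\kappa\eps^2$ with one feature and $(2\kappa-\frac32+O(1/\kappa))\eps^2$ in the high-dimensional limit.
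\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictors are often trained on one distribution and deployed on another. If the two are known to be close in Wasserstein distance, a learner can guard against the difference by minimizing either worst-case risk or worst-case excess risk. \citet{NK26} compared these approaches for multivariate least squares. Their main theorem identifies the minimax rate over a class of well-conditioned laws and determines which standard estimators attain it. Such a rate describes the hardest members of the class, and a given problem may be far easier. For instance, the condition number is infinite when two features are collinear, although the optimal regret is always finite. This leads us to ask:

\begin{quote}
\centering\emph{How closely can one tractable estimator match the optimal regret\\ of every individual problem, at every radius?}
\end{quote}

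We work in the model of \citet{NK26}. Let $p,m\ge1$, $d\defeq p+m$ and $\cA\defeq\R^{m\times p}$, and let $\cP_2(\R^d)$ consist of the square-integrable laws of $Z=(X,Y)\in\R^p\times\R^m$. The \emph{risk} and \emph{regret} of $\bA\in\cA$ are
\[
L(\bA,P)\defeq\E_P\|\bA X-Y\|^2,\qquad R(\bA,P)\defeq L(\bA,P)-\min_{\bA'\in\cA}L(\bA',P).
\]
Put $\bSigma_P\defeq\E_P[ZZ^\top]$, with blocks $\bSigma^P_X,\bSigma^P_{YX}$ and so on. The matrix $\bA_P\defeq\bSigma^P_{YX}(\bSigma_X^P)^\dagger$ minimizes the risk, and $\bSigma_E^P$ denotes the second moment of $Y-\bA_PX$. Let $\cB_\eps(P)$ be the closed $\Wtwo$-ball of radius $\eps>0$ about $P$. An estimator $\hat\bA:\cP_2(\R^d)\to\cA$ sees a source law and is evaluated at a target law at most $\eps$ away. Its \emph{robust regret} at $P$ covers the cases where $P$ is the source and where $P$ is the target:
\[
R_\eps(\hat\bA,P)\defeq\sup_{Q\in\cB_\eps(P)}\max\bigl\{R(\hat\bA[P],Q),\,R(\hat\bA[Q],P)\bigr\}.
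\]

\textbf{Robust estimators.} Write $F_\eps(\bA,P)\defeq\sup_{Q\in\cB_\eps(P)}R(\bA,Q)$. The four procedures of \citet{NK26} are empirical risk minimization, distributionally robust optimization, minimax regret optimization and spectral-norm regularization:
\begin{align*}
\ERM[P]&\in\argmin_{\bA}L(\bA,P), &
\DRO_\eps[P]&\in\argmin_{\bA}\sup_{Q\in\cB_\eps(P)}L(\bA,Q),\\
\MRO_\eps[P]&\in\argmin_{\bA}F_\eps(\bA,P), &
\SNR_\eps[P]&\in\argmin_{\bA}L(\bA,P)+\eps^2\|\bA\|_\op^2.
\end{align*}
We add a fifth, \emph{tilted regret optimization} (TRO). MRO looks for the smallest constant that bounds the regret on the ball. TRO looks for the \emph{affine} upper bound of smallest norm (Definition~\ref{def:TRO}). Minimizers exist in all five cases, and ties may be broken arbitrarily.

\textbf{Local guarantees.} The least robust regret at $P$, even for an estimator designed for $P$ alone, is
\[
R^\star_\eps(P)\defeq\inf_{\hat\bA}R_\eps(\hat\bA,P)=\min_{\bA\in\cA}F_\eps(\bA,P).
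\]
Let $\cP^*$ be the set of laws with $\bSigma_X^P\succ\bZero$. For $P\in\cP^*$, \citet[Theorem 2.2]{NK26} prove that $\eps^{-2}R_\eps^\star(P)$ converges as $\eps\downarrow0$ to the \emph{condition number}
\[
\kappa_P\defeq1+\lambda_{\max}\bigl(\bA_P\bA_P^\top+\bSigma_E^P/\lambda_{\min}(\bSigma_X^P)\bigr).
\]
We determine $R_\eps^\star(P)$ within a factor $6$ for all $P$ and all $\eps$. We then compare estimators by their \emph{competitive ratio}
\[
\CR(\hat\bA)\defeq\sup_{P\in\cP_2(\R^d)}\frac{R_\eps(\hat\bA,P)}{R^\star_\eps(P)}.
\]
Our main result is that $\CR(\TRO_\eps)\le2$, while every estimator has ratio at least $2-O(\min\{p,m\}^{-1/2})$. Table~\ref{tab:main} lists the ratios of the other procedures.

\textbf{Global guarantees.} For a class $\cG$ of laws, let $R_\eps(\hat\bA,\cG)\defeq\sup_{P\in\cG}R_\eps(\hat\bA,P)$ and $R_\eps^\star(\cG)\defeq\inf_{\hat\bA}R_\eps(\hat\bA,\cG)$. The ratio bound makes TRO minimax within a factor $2$ over all classes at once. The main theorem of \citet[Theorem 3.4]{NK26} concerns $\cG(\kappa)\defeq\{P\in\cP^*:\kappa_P\le\kappa\}$, and its proof places $\eps^{-2}R^\star_\eps(\cG(\kappa))$ in $[\kappa,16\kappa]$. We show that this quantity equals $\kappa$ when $p=1$. As $\min\{p,m\}\to\infty$, its limit points lie between
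\begin{equation}
\label{eq:constants}
\clo(\kappa)\defeq\max\bigl\{\kappa,\ \kappa-1+\sqrt{\kappa(\kappa-1)}\bigr\}
\quad\text{and}\quad
\chigh(\kappa)\defeq\kappa-\tfrac12+\sqrt{(\kappa-1)^2+\tfrac14}.
\end{equation}
These two functions differ by less than $0.4$ for every $\kappa\ge1$, and both equal $2\kappa-\frac32+O(1/\kappa)$. On the noiseless subclass $\cG_0(\kappa)\defeq\{P\in\cG(\kappa):\bSigma_E^P=\bZero\}$, the limit is exactly $\clo(\kappa)$.

\begin{table}[t]
\centering\small
\begin{tabular}{lcccccc}
\toprule
Estimator & $\ERM$ & $\DRO_\eps$ & $\SNR_\eps$ & $\MRO_\eps$ & $\TRO_\eps$ & Any estimator\\
\midrule
Competitive ratio & $\infty$ & $\asymp\sqrt m$ & $\le12$ & $=4$ & $\le2$ & $\ge2-O(\min\{p,m\}^{-1/2})$\\
\bottomrule
\end{tabular}
\caption{Worst ratio of robust regret to $R_\eps^\star(P)$ over all $P\in\cP_2(\R^d)$, for any $\eps>0$.}
\label{tab:main}
\end{table}

\textbf{Computation and finite-sample statistics.} TRO is a semidefinite program with matrix blocks of order $O(d)$, and a special case of the same program solves MRO. Under a fourth-moment assumption, the factor $2$ survives sampling up to a correction of order $n^{-1/2}$.

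\subsection{Related Work}

The closest work is \citet{NK26}, from which we take the model, a factor calculus and a duality formula. The upper bound $4$ for MRO is a short consequence of that formula, although it is not stated there. The improvement to $2$, the matching lower bounds and the constants \eqref{eq:constants} need different arguments. MRO for general ambiguity sets was studied by \citet{AZ22}, and its small-radius Wasserstein theory is due to \citet{FB25}. Example 1 of the latter paper shows that, for rank-deficient scalar regression with feature transport, the minimax regret jumps to the residual variance at radius zero. Our noise term extends this observation to all spectra and radii. \citet{VDK13} give semidefinite programs for a regret version of deterministic least squares. \citet{CD23} find exact minimax risks when only responses are perturbed, and \citet{SVR26} bound the in-sample error of scalar Wasserstein DRO.

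Comparing one estimator with a separate benchmark at each instance is a standard goal; see \citet{CL15} and \citet{AD20}. In robust statistics, the minimum-distance argument of \citet{DL88} and \citet{ZJS22} pays for not knowing the target by doubling the radius. This is the origin of the factor $4$ for MRO. TRO in effect enlarges the radius by only $\sqrt2$, the constant in Jung's theorem for Hilbert space. Our upper bound for $\cG(\kappa)$ follows the classical proof of the extension theorem of \citet{Kir34} through a variance inequality and a minimax theorem \citep{Min70}. The variance inequality itself is specific to regression. Related links between worst-case centers and regularization appear in optimal recovery \citep{FL21}.

\subsection{Preliminaries}

\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\F$ for the Frobenius inner product and norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and all projections are orthogonal. For symmetric $\bH$, let $\bH_+$ be its positive part and $\tr_p(\bH)$ the sum of its $p$ largest eigenvalues. Ky Fan's principle states that $\tr_p(\bH)$ is the maximum of $\tr(\bPi\bH)$ over rank-$p$ projections $\bPi$. In particular, $\tr_p$ is convex and Loewner monotone.

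\textbf{Square-root factors.} A \emph{factor} of $P$ is a matrix $\bS\in\R^{d\times d}$ with $\bS\bS^\top=\bSigma_P$. Its first $p$ rows form $\bS_X$, its last $m$ rows form $\bS_Y$, and $\bPi_\bS$ projects onto the row space of $\bS_X$. Regret depends only on second moments, so we also write $R(\bA,\bS)$ for $R(\bA,P)$. We use two results of \citet{NK26}.

\begin{lemma}[Factor calculus; \citealp{NK26}, Lemmas 1.2 and B.1]
\label{lem:factor}
Let $\bS$ be a factor of $P$ and $\eps\ge0$. The second moments of laws in $\cB_\eps(P)$ are exactly the matrices $(\bS+\bDelta)(\bS+\bDelta)^\top$ with $\|\bDelta\|_\F\le\eps$. With $\bE_\bA\defeq\bS_Y-\bA\bS_X$, we have
\[
L(\bA,P)=\|\bE_\bA\|_\F^2,\qquad R(\bA,P)=\|\bE_\bA\bPi_\bS\|_\F^2=\|(\bA-\bA_P)\bS_X\|_\F^2 .
\]
The matrix $\bE\defeq\bE_{\bA_P}$ satisfies $\bE\bPi_\bS=\bZero$ and $\bE\bE^\top=\bSigma_E^P$.
\end{lemma}

The first claim is stated there for $\bS=\bSigma_P^{1/2}$. Every other factor is this one times an orthogonal matrix.

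\begin{lemma}[Regret duality; \citealp{NK26}, Theorem 4.1]
\label{lem:dual}
Let $\bS$ be a factor of $P$. For all $\bA\in\cA$ and $\eps>0$, we have $F_\eps(\bA,P)=\inf\{\eta\eps^2+\psi(\bA,\eta,\bS):\eta>1+\|\bA\|_\op^2\}$, where
\[
\psi(\bA,\eta,\bS)\defeq\eta\tr_p\Bigl(\bS_X^\top\bS_X+\bE_\bA^\top\bigl((\eta-1)\bI-\bA\bA^\top\bigr)^{-1}\bE_\bA\Bigr)-\eta\|\bS_X\|_\F^2 .
\]
\end{lemma}

The function $\psi$ does not involve $\eps$, and it is nonnegative because $\bS_X$ has rank at most $p$. This has two consequences:
\begin{align}
R(\bA,\bS')&\le\psi(\bA,\eta,\bS)+\eta\|\bS'-\bS\|_\F^2 &&\text{for all }\bS'\in\R^{d\times d},\ \eta>1+\|\bA\|_\op^2,\label{eq:majorant}\\
R^\star_\rho(P)&\le(\rho/\eps)^2R^\star_\eps(P)&&\text{for all }\rho\ge\eps.\label{eq:doubling}
\end{align}

\section{Local Complexity at a Fixed Radius}
\label{sec:local}

We first describe the benchmark $R_\eps^\star(P)$. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\bSigma_X^P$. Let $\mu_1\ge\dots\ge\mu_m$ be those of $\bSigma^P_E$, and set $\mu_i=0$ for $i>m$.

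\begin{definition}
The \emph{signal cost} of $\bA$ and the \emph{noise cost} at $P\in\cP_2(\R^d)$ are
\begin{align*}
J_\eps(\bA,P)&\defeq R(\bA,P)+\eps^2(1+\|\bA\|_\op^2),\\
N_\eps(P)&\defeq\max\Bigl\{\textstyle\sum_{i=1}^p\mu_it_i:\ t\in[0,1]^p,\ \sum_{i=1}^p\lambda_it_i\le\eps^2\Bigr\}.
\end{align*}
We also put $J_\eps(P)\defeq\min_\bA J_\eps(\bA,P)$, a minimum attained by $\SNR_\eps[P]$.
\end{definition}

\begin{theorem}[Fixed-radius formula]
\label{thm:formula}
For all $P\in\cP_2(\R^d)$, $\bA\in\cA$ and $\eps>0$,
\begin{equation}
\label{eq:sandwich}
\max\{J_\eps(\bA,P),N_\eps(P)\}\le F_\eps(\bA,P)\le6\max\{J_\eps(\bA,P),N_\eps(P)\}.
\end{equation}
Hence $R_\eps^\star(P)$ lies between $\max\{J_\eps(P),N_\eps(P)\}$ and six times this value. If $P\in\cP^*$, then also
\begin{equation}
\label{eq:kappa}
R^\star_\eps(P)\le F_\eps(\bA_P,P)\le\kappa_P\eps^2,
\end{equation}
and $R^\star_\eps(P)\ge\kappa_P\eps^2/3$ whenever $\eps^2\le\lambda_1$.
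\end{theorem}

The proof is in Appendix~\ref{app:local}. The noise cost is a fractional knapsack problem. At price $\lambda_i$, the adversary replaces the $i$th weakest feature by a faint copy of the $i$th strongest residual, which makes variance $\mu_i$ predictable. The condition number records only the best initial exchange rate $\mu_1/\lambda_1$, so it can be very pessimistic. For independent scalars $X\sim\cN(0,\lambda)$ and $Y\sim\cN(0,1)$, we get $R^\star_\eps(P)\asymp\eps^2+\min\{1,\eps^2/\lambda\}$, whereas $\kappa_P\eps^2=\eps^2+\eps^2/\lambda$ diverges as $\lambda\downarrow0$.

\section{Instance-Optimal Regret Bounds}
\label{sec:bounds}

A predictor that is optimal for the target has small regret near the target, but its regret may be four times larger on the far side of the source's ball. MRO charges it for that worst value. To avoid this, we allow the upper bound on regret to have a slope.

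\begin{definition}[Tilted regret optimization]
\label{def:TRO}
Given a source $Q$ with $\bS\defeq\bSigma_Q^{1/2}$, let $\TRO_\eps[Q]$ be the $\bA$-component of a solution to
\begin{equation}
\label{eq:TRO}
\begin{aligned}
&\text{minimize}\quad c^2+\eps^2\|\bG\|_\F^2\quad\text{over }\bA\in\cA,\ c\in\R,\ \bG\in\R^{d\times d},\ \eta\ge0\\
&\text{subject to}\quad R(\bA,\bS+\bDelta)\le c+\langle\bG,\bDelta\rangle+\eta(\|\bDelta\|_\F^2-\eps^2)\quad\forall\,\bDelta\in\R^{d\times d}.
\end{aligned}
\end{equation}
\end{definition}

The feasible set is closed and convex, and it is nonempty by \eqref{eq:majorant}. On a sublevel set, $c$ and $\bG$ are bounded, and the constraint at $\bDelta=\bZero$ gives $\eta\le c/\eps^2$. The constraint at any fixed $\bDelta$ with $\bS_X+\bDelta_X$ of rank $p$ then bounds $\bA$. Thus a solution exists.

\begin{lemma}[Factor two]
\label{lem:two}
For all $P\in\cP_2(\R^d)$ and $\eps>0$, we have $R_\eps(\TRO_\eps,P)\le2R_\eps^\star(P)$.
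\end{lemma}

\begin{proof}
Let $P$ be either the source or the target, and let $(\bA,c,\bG,\eta)$ solve \eqref{eq:TRO} at the source factor $\bS$. By Lemma~\ref{lem:factor}, the target has a factor $\bS+\bDelta_0$ with $\|\bDelta_0\|_\F\le\eps$. Put $g\defeq\langle\bG,\bDelta_0\rangle$. The constraint shows that the target regret is at most $c+g$. It also shows that $c+\langle\bG,\bDelta\rangle\ge0$ whenever $\|\bDelta\|_\F\le\eps$, so $|g|\le\eps\|\bG\|_\F\le c$.

Fix $\bB\in\cA$ and $\eta'>1+\|\bB\|_\op^2$. Let $\psi\defeq\psi(\bB,\eta',\bS_P)$, where $\bS_P$ is $\bS$ if $P$ is the source and $\bS+\bDelta_0$ if $P$ is the target. Put $r\defeq\psi+\eta'\eps^2$. By Lemma~\ref{lem:dual}, the infimum of $r$ over $(\bB,\eta')$ is $R_\eps^\star(P)$. It therefore suffices to prove $c+g\le2r$.

\textbf{Source role.} By \eqref{eq:majorant}, the point $(\bB,r,\bZero,\eta')$ is feasible. Hence $c^2+\eps^2\|\bG\|_\F^2\le r^2$, and $c+g\le\sqrt2\,r$.

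\textbf{Target role.} Now \eqref{eq:majorant} gives, for every $\bDelta$,
\[
R(\bB,\bS+\bDelta)\le\psi+\eta'\|\bDelta-\bDelta_0\|_\F^2\le\psi+2\eta'\eps^2-2\eta'\langle\bDelta_0,\bDelta\rangle+\eta'(\|\bDelta\|_\F^2-\eps^2).
\]
So $(\bB,c',\bG',\eta')$ is feasible with $c'\defeq\psi+2\eta'\eps^2$ and $\bG'\defeq-2\eta'\bDelta_0$. First-order optimality over the convex feasible set yields
\[
c^2\le c^2+\eps^2\|\bG\|_\F^2\le cc'+\eps^2\langle\bG,\bG'\rangle=c\psi+2\eta'\eps^2(c-g).
\]
Multiplying by $c+g\in[0,2c]$ and using $\psi\ge0$, we obtain
\[
c^2(c+g)\le2c^2\psi+2\eta'\eps^2(c^2-g^2)\le2c^2r .
\]
If $c>0$, divide by $c^2$. If $c=0$, then $c+g=0$.
\end{proof}

The factor cannot be lowered, even for noiseless Gaussian targets. Put $q\defeq\min\{p,m\}$, and let $\theta_q\defeq(1+\sqrt{2/(q-2)})^{-2}$ for $q\ge3$ and $\theta_q\defeq0$ otherwise.

\begin{lemma}[Minimax lower bound]
\label{lem:lower}
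For all $\kappa\ge1$ and $\eps>0$, we have $R^\star_\eps(\cG_0(\kappa))\ge\max\{\kappa,\theta_q\,\clo(\kappa)\}\,\eps^2$.
\end{lemma}

In the construction of Appendix~\ref{app:lower}, the source has one unexplained response and many weak features, each of which predicts a response of its own. The target uses one of the weak features, at a larger scale, to explain the first response. Not knowing which feature was chosen, the learner must keep nearly all of the source coefficients. It then pays twice: it misses the first response, and it passes the enlarged feature on to the wrong one.

We next turn to the existing estimators. Let $r_{\mathrm{eff}}(P)\defeq\tr(\bSigma_E^P)/\mu_1\le m$, with $0/0\defeq0$.

\begin{lemma}[MRO, SNR and DRO]
\label{lem:others}
For all $P\in\cP_2(\R^d)$ and $\eps>0$,
\begin{gather*}
R_\eps(\MRO_\eps,P)\le4R^\star_\eps(P),\qquad R_\eps(\SNR_\eps,P)\le12R^\star_\eps(P),\\
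R_\eps(\DRO_\eps,P)\lesssim\bigl(1+\sqrt{r_{\mathrm{eff}}(P)}\bigr)R^\star_\eps(P).
\end{gather*}
For all $p,m\ge1$, moreover, $R_\eps(\MRO_\eps,\cG(\kappa))=(4-o(1))\kappa\eps^2$ as $\kappa\to\infty$.
\end{lemma}

We prove this in Appendix~\ref{app:others}. Lemma~\ref{lem:two} and \eqref{eq:kappa} already give $R_\eps(\TRO_\eps,\cG(\kappa))\le2\kappa\eps^2$. An estimator that knows $\kappa$ has a slightly better bound, and it does not need to know the radius.

\begin{lemma}[Radius-free extension of ERM]
\label{lem:extension}
Let $\kappa\ge1$, and consider any of the three cases
\[
\text{(i) }\cG=\cG(\kappa),\ b=\chigh(\kappa);\qquad
\text{(ii) }\cG=\cG(\kappa),\ p=1,\ b=\kappa;\qquad
\text{(iii) }\cG=\cG_0(\kappa),\ b=\clo(\kappa).
\]
There is an estimator with $R(\hat\bA[Q],P)\le b\,\Wtwo(P,Q)^2$ for all $P\in\cG$ and $Q\in\cP_2(\R^d)$. It satisfies $R_\eps(\hat\bA,\cG)\le b\eps^2$ for every $\eps>0$.
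\end{lemma}

The proof in Appendix~\ref{app:extension} bounds the Bayes regret of a prior on $\cG$ by $b$ times the variance of its factors. We can now state the main theorem.

\begin{theorem}[Sharp population-limit guarantees]
\label{thm:main}
Fix $p,m\ge1$ and $\eps>0$.
\begin{enumerate}
\item[(a)] We have $\CR(\TRO_\eps)\le2$, and $\CR(\hat\bA)\ge2\theta_q$ for every estimator $\hat\bA$. Thus $2$ is the optimal dimension-free competitive ratio.
\item[(b)] We have $\CR(\MRO_\eps)=4$, $\CR(\SNR_\eps)\le12$, $\CR(\DRO_\eps)\asymp\sqrt m$ and $\CR(\ERM)=\infty$.
\item[(c)] For every $\kappa\ge1$,
\[
\max\{\kappa,\theta_q\,\clo(\kappa)\}\,\eps^2\le R_\eps^\star(\cG(\kappa))\le\chigh(\kappa)\,\eps^2 .
\]
If $p=1$, then $R_\eps^\star(\cG(\kappa))=\kappa\eps^2$. As $q\to\infty$, we have $R^\star_\eps(\cG_0(\kappa))\to\clo(\kappa)\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:kappa}, every estimator satisfies $\CR(\hat\bA)\ge R_\eps(\hat\bA,\cG(\kappa))/(\kappa\eps^2)$ for all $\kappa$. Part (a) then follows from Lemmas~\ref{lem:two} and~\ref{lem:lower}, since $\clo(\kappa)/\kappa\to2$. Part (b) follows in the same way from Lemma~\ref{lem:others} and the bounds $R_\eps(\DRO_\eps,\cG(2))\gtrsim\sqrt m\,\eps^2$ and $R_\eps(\ERM,\cG(2))=\infty$ of \citet[Theorem 3.4]{NK26}. Part (c) combines Lemmas~\ref{lem:lower} and~\ref{lem:extension}.
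\end{proof}

For large $\kappa$, the worst-case regret of MRO on $\cG(\kappa)$ is therefore about twice the minimax value in high dimension, and about four times the minimax value when $p=1$. The two branches of $\clo$ meet at $\kappa=(1+\sqrt5)/2$. Up to this threshold, the noiseless minimax regret is $\kappa\eps^2$ in every dimension. Beyond it, high-dimensional problems are strictly harder. Finally, for $s=\kappa-1>0$, the inequalities $\sqrt{s^2+1/4}\le\min\{\frac12+s^2,s+\frac1{8s}\}$ and $\sqrt{s^2+s}\ge s+\frac12-\frac1{8s}$ give
\[
\chigh(\kappa)-\clo(\kappa)\le\min\{s^2,1/(4s)\}<0.4 .
\]

\section{Efficient Computation}
\label{sec:computation}

Problem \eqref{eq:TRO} has infinitely many constraints, but they reduce to a few matrix inequalities. Define the following affine functions of the decision variables:
\[
\bM\defeq\begin{pmatrix}\bA&-\bI_m\end{pmatrix},\qquad
\bH\defeq\eta\bS-\tfrac12\bG,\qquad
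\gamma\defeq c-\langle\bG,\bS\rangle+\eta(\|\bS\|_\F^2-\eps^2).
\]

\begin{theorem}[Semidefinite reformulation of TRO]
\label{thm:SDP}
A point $(\bA,c,\bG,\eta)$ is feasible for \eqref{eq:TRO} if and only if there are symmetric $\bK_1,\bK_2,\bK_3\in\R^{d\times d}$ and $\tau\in\R$ such that
\begin{gather*}
\begin{pmatrix}\eta\bI_d&\bM^\top&\bH\\ \bM&\bI_m&\bZero\\ \bH^\top&\bZero&\bK_1\end{pmatrix}\succeq\bZero,\qquad
\begin{pmatrix}\eta\bI_m&\bH_Y\\ \bH_Y^\top&\bK_2\end{pmatrix}\succeq\bZero,\\
\bK_3\succeq\bZero,\qquad\bK_3\succeq\bK_1-\bK_2-\tau\bI_d,\qquad\tr(\bK_2)+\tr(\bK_3)+p\tau\le\gamma .
\end{gather*}
\end{theorem}

The proof in Appendix~\ref{app:SDP} adapts the projection lifting of \citet{NK26}. By Lemma~\ref{lem:dual}, adding the constraint $\bG=\bZero$ gives a semidefinite program for MRO. An approximate solution is enough. If a feasible point has objective within $\delta^2$ of the optimum, first-order optimality puts its pair $(c,\eps\bG)$ within distance $\delta$ of the optimal pair. The regret bound in Lemma~\ref{lem:two} then increases by at most $\sqrt2\,\delta$.

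\section{Finite-Sample Statistics}
\label{sec:finite}

Let $P_n$ be the empirical law of $n$ independent draws from a law $P$ with finite fourth moments. \citet{NK26} consider two models. Under \emph{sample corruption}, the target $P_{\mathrm t}$ is $P$ and the observed law $P_{\mathrm s}$ is an adversarial element of $\cB_\eps(P_n)$. Under \emph{distribution shift}, $P_{\mathrm s}=P_n$ and $P_{\mathrm t}\in\cB_\eps(P)$.

Let $\mathsf B(P,Q)$ be the least Frobenius distance between factors of $P$ and $Q$. This is the Bures distance between their second moments. It obeys the triangle inequality and is at most $\Wtwo(P,Q)$. Proposition 5.1 of \citet{NK26} states that $\E\mathsf B(P,P_n)^2\le V/n$ whenever $V\ge\E_P[\|Z\|^2Z^\top\bSigma_P^\dagger Z]-\tr(\bSigma_P)$.

\begin{corollary}[Finite-sample instance optimality]
Fix such a $V$ and $\delta\in(0,1)$, and put $\xi\defeq\sqrt{V/(n\delta)}$. With probability at least $1-\delta$, in both models,
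\[
R(\TRO_{\eps+\xi}[P_{\mathrm s}],P_{\mathrm t})\le2(1+2\xi/\eps)^2R_\eps^\star(P).
\]
\end{corollary}

\begin{proof}
By Markov's inequality, $\mathsf B(P,P_n)\le\xi$ with probability at least $1-\delta$. On this event, $\mathsf B(P_{\mathrm s},P_{\mathrm t})\le\eps+\xi$. Only second moments matter, so Lemma~\ref{lem:factor} lets us apply Lemma~\ref{lem:two} at radius $\eps+\xi$. The regret is at most $2R^\star_{\eps+\xi}(P)$ under sample corruption, and at most $2R^\star_{\eps+\xi}(P_n)\le2R^\star_{\eps+2\xi}(P)$ under distribution shift. Now use \eqref{eq:doubling}.
\end{proof}

\section{Concluding Remarks}

For Wasserstein-robust least squares, the dimension-free price of not knowing the instance is exactly a factor $2$ in regret, and a semidefinite program attains it. Some finer constants remain open. With noise, we have located the high-dimensional minimax constant of $\cG(\kappa)$ only within $[\clo(\kappa),\chigh(\kappa)]$, and the estimator of Lemma~\ref{lem:extension} is obtained by compactness rather than by an algorithm. We also do not know the best ratio in a fixed dimension, the exact ratio of SNR, or whether $R^\star_\eps(\cG(\kappa))=\kappa\eps^2$ when $m=1$ and $p\ge2$.

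\appendix

\section{Remaining Proofs for Section~\ref{sec:local}}

\subsection{Fixed-Radius Formula (Proof of Theorem~\ref{thm:formula})}
\label{app:local}

Fix a factor $\bS$ of $P$. With $\bD\defeq(\bA_P-\bA)\bS_X$, Lemma~\ref{lem:factor} gives $\bE_\bA=\bD+\bE$ and $\|\bD\|_\F^2=R(\bA,P)$. For $\eta\ge0$, let $\nu(\eta)\defeq\sum_{i=1}^p(\mu_i-\eta\lambda_i)_+$. Linear programming duality gives
\begin{equation}
\label{eq:knapsack}
N_\eps(P)=\min_{\eta\ge0}\{\eta\eps^2+\nu(\eta)\}.
\end{equation}
Stack $\sqrt\eta\,\bS_X$ on top of $\bE$ to form a square matrix $\bW$. Then $\bW^\top\bW=\eta\bS_X^\top\bS_X+\bE^\top\bE$ has the same spectrum as $\bW\bW^\top=\diag(\eta\bSigma_X^P,\bSigma_E^P)$. Its $p$ largest eigenvalues arise from the list $(\eta\lambda_i)$ by exchanging the $k$ smallest entries for $\mu_1,\dots,\mu_k$, with the best choice of $k$. Since $\mu_i-\eta\lambda_i$ is nonincreasing in $i$,
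\begin{equation}
\label{eq:nu}
\tr_p(\eta\bS_X^\top\bS_X+\bE^\top\bE)-\eta\|\bS_X\|_\F^2=\nu(\eta).
\end{equation}

\textbf{Lower bound.} Let $\eta>1+\|\bA\|_\op^2$ and $\bK\defeq\eta\bS_X^\top\bS_X+\bE_\bA^\top\bE_\bA$. Since $\eta((\eta-1)\bI-\bA\bA^\top)^{-1}\succeq\bI$, we have $\psi(\bA,\eta,\bS)\ge\tr_p(\bK)-\eta\|\bS_X\|_\F^2$. We bound $\tr_p(\bK)$ in two ways. First, $\bK\succeq\bZero$ and $\bPi_\bS$ has rank at most $p$, so
\[
\tr_p(\bK)\ge\tr(\bPi_\bS\bK)=\eta\|\bS_X\|_\F^2+R(\bA,P).
\]
Hence $\eta\eps^2+\psi\ge J_\eps(\bA,P)$. Second, the reflection $\bO\defeq2\bPi_\bS-\bI$ satisfies $\bS_X\bO=\bS_X$ and $\bE_\bA\bO=\bD-\bE$. By convexity and orthogonal invariance of $\tr_p$,
\[
\tr_p(\bK)\ge\tr_p\bigl(\tfrac12(\bK+\bO\bK\bO)\bigr)=\tr_p(\eta\bS_X^\top\bS_X+\bD^\top\bD+\bE^\top\bE).
\]
Dropping $\bD^\top\bD$ and using \eqref{eq:nu} and \eqref{eq:knapsack} gives $\eta\eps^2+\psi\ge N_\eps(P)$. Lemma~\ref{lem:dual} now yields the first inequality in \eqref{eq:sandwich}.

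\textbf{Upper bound.} Let $\|\bDelta\|_\F\le\eps$, and let $\bPi$ be a rank-$p$ projection whose range contains the rows of $\bS_X+\bDelta_X$. Then $\|\bS_X(\bI-\bPi)\|_\F=\|\bDelta_X(\bI-\bPi)\|_\F\le\eps$. For every $\eta\ge0$, Ky Fan's principle and \eqref{eq:nu} give
\[
\|\bE\bPi\|_\F^2=\tr\bigl(\bPi(\eta\bS_X^\top\bS_X+\bE^\top\bE)\bigr)-\eta\|\bS_X\|_\F^2+\eta\|\bS_X(\bI-\bPi)\|_\F^2\le\nu(\eta)+\eta\eps^2 .
\]
So $\|\bE\bPi\|_\F^2\le N_\eps(P)$. By Lemma~\ref{lem:factor},
\begin{align*}
\sqrt{R(\bA,\bS+\bDelta)}&\le\|(\bE+\bD+\bDelta_Y-\bA\bDelta_X)\bPi\|_\F\\
&\le\sqrt{N_\eps(P)}+\sqrt{R(\bA,P)}+\eps\sqrt{1+\|\bA\|_\op^2}\le\sqrt{N_\eps(P)}+\sqrt{2J_\eps(\bA,P)}.
\end{align*}
Since $(1+\sqrt2)^2<6$, this proves \eqref{eq:sandwich}. Minimizing over $\bA$ gives the bounds on $R_\eps^\star(P)$.

\textbf{Comparison with the condition number.} Let $P\in\cP^*$ and $\eta>\kappa_P$. Then $\bN\defeq(\eta-1)\bI-\bA_P\bA_P^\top\succ\bE\bE^\top/\lambda_1$, so $\bE^\top\bN^{-1}\bE\preceq\lambda_1\bI$. The range of this matrix is orthogonal to that of $\bS_X^\top\bS_X$, whose $p$ nonzero eigenvalues are at least $\lambda_1$. Thus $\psi(\bA_P,\eta,\bS)=0$, and letting $\eta\downarrow\kappa_P$ proves \eqref{eq:kappa}.

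If $\eps^2\le\lambda_1$, the choice $t=(\eps^2/\lambda_1,0,\dots,0)$ gives $N_\eps(P)\ge\eps^2\mu_1/\lambda_1$. In addition, for every $\bA$,
\[
J_\eps(\bA,P)\ge\eps^2\bigl(\|\bA-\bA_P\|_\op^2+1+\|\bA\|_\op^2\bigr)\ge\eps^2\bigl(1+\tfrac12\|\bA_P\|_\op^2\bigr).
\]
Therefore $\kappa_P\eps^2\le(1+\|\bA_P\|_\op^2+\mu_1/\lambda_1)\eps^2\le2J_\eps(P)+N_\eps(P)\le3R^\star_\eps(P)$.\qed

\section{Remaining Proofs for Section~\ref{sec:bounds}}

Throughout this appendix, $s\defeq\kappa-1$ and $\ell\defeq s+\sqrt{s^2+s}$. Thus $\clo(\kappa)=\max\{\kappa,\ell\}$ and $\ell^2=2s\ell+s$.

\subsection{Minimax Lower Bound (Proof of Lemma~\ref{lem:lower})}
\label{app:lower}

The bound $\kappa\eps^2$ is due to \citet{NK26}, and it also follows from Theorem~\ref{thm:formula}. Indeed, the law $P$ with $X\sim\cN(0,\lambda\bI_p)$ and $Y=\sqrt s\,X_1e_1$ lies in $\cG_0(\kappa)$, and
\[
R^\star_\eps(P)\ge J_\eps(P)\ge\min_{a\in\R}\bigl\{\lambda(a-\sqrt s)^2+\eps^2(1+a^2)\bigr\}\to\kappa\eps^2\quad\text{as }\lambda\to\infty .
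\]
It remains to prove the bound $\theta_q\ell\eps^2$ when $q\ge3$ and $\ell>\kappa$.

\textbf{Construction.} Put $k\defeq q-1$ and choose positive parameters
\[
u\defeq\frac1\ell,\quad\alpha\defeq\sqrt{1-u^2},\quad\beta\defeq\sqrt{\frac2{k-1}},\quad
x^2\defeq\frac{\eps^2}{(1+su^2)(1+\beta)},\quad t^2\defeq\frac{\beta x^2}2 .
\]
Label the first $q$ features and the first $q$ responses by $0,1,\dots,k$. In every law below, any further responses are zero and any further features are independent standard Gaussians. Let $g_0,\dots,g_k$ be independent standard Gaussians. The source $Q$ is given by
\[
X_0=0,\qquad Y_0=\sqrt s\,\alpha xg_0,\qquad X_i=tg_i,\quad Y_i=\sqrt s\,tg_i\quad(1\le i\le k).
\]
For $1\le j\le k$ and $\zeta\in\{\pm1\}$, the target $P_{j,\zeta}$ differs from $Q$ only in coordinates $0$ and $j$, where
\[
X_0=tg_j,\qquad X_j=\zeta xg_0,\qquad
\begin{pmatrix}Y_0\\Y_j\end{pmatrix}=\sqrt s\begin{pmatrix}\zeta u&\zeta\alpha\\ \alpha&-u\end{pmatrix}\begin{pmatrix}X_0\\X_j\end{pmatrix}.
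\]

\textbf{Admissibility.} Each target has independent non-degenerate features and zero residual. The displayed $2\times2$ matrix is orthogonal, so the coefficient matrix has operator norm $\sqrt s$. Hence $P_{j,\zeta}\in\cG_0(\kappa)$. Couple source and target through the same Gaussians. The coordinates $X_0,X_j,Y_0,Y_j$ contribute, in that order,
\begin{align*}
\Wtwo(P_{j,\zeta},Q)^2&\le t^2+(x^2+t^2)+su^2t^2+s\bigl((1-\alpha)^2t^2+u^2x^2\bigr)\\
&\le(1+su^2)(x^2+2t^2)=\eps^2,
\end{align*}
where we used $(1-\alpha)^2\le1-\alpha^2=u^2$.

\textbf{Average regret.} For any $\bA\in\cA$, keeping only some entries in the regret formula gives
\[
R(\bA,P_{j,\zeta})\ge x^2(A_{0j}-\zeta\sqrt s\,\alpha)^2+x^2(A_{jj}+\sqrt s\,u)^2+t^2\sum_{1\le i\le k,\ i\ne j}(A_{ii}-\sqrt s)^2 .
\]
Average uniformly over $(j,\zeta)$ and note that $(k-1)t^2=x^2/\beta$. The average is at least
\[
sx^2\alpha^2+x^2\min_{a\in\R}\Bigl\{(a+\sqrt s\,u)^2+\frac{(a-\sqrt s)^2}\beta\Bigr\}
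=sx^2\Bigl(1-u^2+\frac{(1+u)^2}{1+\beta}\Bigr)\ge\frac{2s(1+u)x^2}{1+\beta}.
\]
The identity $\ell^2=2s\ell+s$ gives $2s(1+u)/(1+su^2)=\ell$, so the last expression equals $\ell\eps^2/(1+\beta)^2=\theta_q\ell\eps^2$. Taking $\bA=\hat\bA[Q]$ completes the proof.\qed

\subsection{MRO, SNR and DRO (Proof of Lemma~\ref{lem:others})}
\label{app:others}

Let $r\defeq R^\star_\eps(P)$ and $\bB\defeq\MRO_\eps[P]$. By the definition of $\bB$ and \eqref{eq:sandwich},
\begin{equation}
\label{eq:comparator}
R(\bB,Q)\le r\quad\forall\,Q\in\cB_\eps(P),\qquad R(\bB,P)+\eps^2(1+\|\bB\|_\op^2)\le r .
\end{equation}

\textbf{MRO, upper bound.} With source $P$, the regret is at most $r$. With source $Q\in\cB_\eps(P)$ and target $P$, it is at most $R^\star_\eps(Q)\le R^\star_{2\eps}(P)\le4r$, by \eqref{eq:doubling}. With \eqref{eq:kappa}, this also gives $R_\eps(\MRO_\eps,\cG(\kappa))\le4\kappa\eps^2$.

\textbf{MRO, lower bound.} Fix $\delta\in(0,1)$ and put $y\defeq(2-\delta)\sqrt s\,\eps$. For $x\neq0$, let $P_x$ be the law of $X=(xg_1,g_2,\dots,g_p)$ and $Y=yg_1e_1$, with independent standard Gaussians $g_i$. Then $R(\bA,P_x)\ge(xA_{11}-y)^2$. Take the source $Q\defeq P_{(1-\delta)\eps}$, whose $\eps$-ball contains both $P_{-\delta\eps}$ and $P_{(2-\delta)\eps}\in\cG(\kappa)$. For $\bA\defeq\MRO_\eps[Q]$,
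\[
(y+\delta\eps A_{11})^2\le R(\bA,P_{-\delta\eps})\le F_\eps(\bZero,Q)\le\sup_{Q'\in\cB_\eps(Q)}\E_{Q'}\|Y\|^2\le(y+\eps)^2 .
\]
So $A_{11}\le1/\delta$, and $R(\bA,P_{(2-\delta)\eps})\ge(2-\delta)^2(\sqrt s-1/\delta)_+^2\,\eps^2$. Divide by $\kappa\eps^2$, let $\kappa\to\infty$, and then let $\delta\downarrow0$.

\textbf{SNR.} With source $P$, the regret is at most $6\max\{J_\eps(P),N_\eps(P)\}\le6r$ by \eqref{eq:sandwich}. Now let the source $Q\in\cB_\eps(P)$ have factor $\bS$, and let $\bS+\bDelta$ be a factor of $P$ with $\|\bDelta\|_\F\le\eps$. The matrix $\bA\defeq\SNR_\eps[Q]$ minimizes $h\defeq R(\cdot,Q)+\eps^2\|\cdot\|_\op^2$. For $t\in(0,1)$, the quadratic form of the regret gives
\[
h(\bA)\le h((1-t)\bA+t\bB)\le(1-t)h(\bA)+th(\bB)-t(1-t)\|(\bA-\bB)\bS_X\|_\F^2 .
\]
Rearranging, dividing by $t$ and letting $t\downarrow0$, we get
\[
\|(\bA-\bB)\bS_X\|_\F^2+\eps^2\|\bA\|_\op^2\le\|(\bA-\bB)\bS_X\|_\F^2+h(\bA)\le h(\bB)\le2r,
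\]
where the last step uses \eqref{eq:comparator}. By the triangle inequality and Cauchy--Schwarz,
\begin{align*}
\sqrt{R(\bA,P)}&\le\sqrt{R(\bB,P)}+\|(\bA-\bB)(\bS_X+\bDelta_X)\|_\F\\
&\le\bigl(\sqrt{R(\bB,P)}+\eps\|\bB\|_\op\bigr)+\bigl(\|(\bA-\bB)\bS_X\|_\F+\eps\|\bA\|_\op\bigr)\le(\sqrt2+2)\sqrt r .
\end{align*}
Finally, $(2+\sqrt2)^2<12$.

\textbf{DRO.} If $\eps^2\le\lambda_1/16$, then \citet[Lemma 3.2]{NK26} give $R_\eps(\DRO_\eps,P)\lesssim\kappa_P\eps^2$, and $\kappa_P\eps^2\le3r$ by Theorem~\ref{thm:formula}. Otherwise $t=(1/16,0,\dots,0)$ is feasible for the knapsack problem. Then $\mu_1\le16r$, and so $\tr(\bSigma_E^P)\le16\,r_{\mathrm{eff}}(P)\,r$. We follow their comparison argument, with $\bB$ in place of $\bA_P$.

By Lemma~\ref{lem:factor} and \eqref{eq:comparator}, the function $\sqrt{L(\bB,\cdot)}$ is Lipschitz in $\Wtwo$ with constant $(1+\|\bB\|_\op^2)^{1/2}\le\sqrt r/\eps$. Let $(P_{\mathrm s},P_{\mathrm t})$ be $(P,Q)$ or $(Q,P)$ with $Q\in\cB_\eps(P)$, and let $\bA\defeq\DRO_\eps[P_{\mathrm s}]$. Since $P_{\mathrm t}\in\cB_\eps(P_{\mathrm s})\subseteq\cB_{2\eps}(P_{\mathrm t})$,
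\[
L(\bA,P_{\mathrm t})\le\sup_{Q'\in\cB_\eps(P_{\mathrm s})}L(\bB,Q')\le\bigl(\sqrt{L(\bB,P_{\mathrm t})}+2\sqrt r\bigr)^2 .
\]
Also $\sqrt{L(\bB,P_{\mathrm t})}\le\sqrt{L(\bB,P)}+\sqrt r\le\sqrt{\tr(\bSigma_E^P)}+2\sqrt r$. Subtracting the optimal target risk gives
\[
R(\bA,P_{\mathrm t})\le R(\bB,P_{\mathrm t})+4\sqrt{rL(\bB,P_{\mathrm t})}+4r\le\bigl(13+16\sqrt{r_{\mathrm{eff}}(P)}\bigr)r ,
\]
which is the claimed bound.\qed

\subsection{Radius-Free Extension of ERM (Proof of Lemma~\ref{lem:extension})}
\label{app:extension}

The main step is the following inequality.

\begin{lemma}[Variance inequality]
\label{lem:variance}
Let $(\cG,b)$ be as in Lemma~\ref{lem:extension}. Let $\bZ$ be a random matrix with finitely many values, each a factor of a law in $\cG$. Then
\[
\inf_{\bA\in\cA}\E R(\bA,\bZ)\le b\,\E\|\bZ-\E\bZ\|_\F^2 .
\]
\end{lemma}

\begin{proof}
Write $\bX\defeq\bZ_X$ and $\bY\defeq\bZ_Y$, with means $\bar\bX,\bar\bY$ and variances $x^2\defeq\E\|\bX-\bar\bX\|_\F^2$ and $y^2\defeq\E\|\bY-\bar\bY\|_\F^2$. If $s=0$, then $\bY=\bZero$ and $\bA=\bZero$ has no regret. So assume $s>0$, which implies $b>1$. Steps 1--3 treat cases (i) and (ii).

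\textbf{Step 1: The condition number as a matrix inequality.} Define the random quantities $\bPi\defeq\bPi_\bZ$, $\lambda\defeq\lambda_{\min}(\bX\bX^\top)>0$ and $\bH\defeq\bX^\top\bX-\lambda\bPi\succeq\bZero$. Note that $\bPi$ has rank $p$. If $\bB$ and $\bE$ are the optimal coefficient and residual of $\bZ$, then
\[
\bY=\begin{pmatrix}\bB&\lambda^{-1/2}\bE\end{pmatrix}\begin{pmatrix}\bX\\ \lambda^{1/2}(\bI-\bPi)\end{pmatrix}.
\]
By the formula for the condition number, the left factor has squared operator norm at most $s$. Hence $\bY^\top\bY\preceq s(\lambda\bI+\bH)$. With $\tau\defeq\E\lambda$, this gives
\begin{equation}
\label{eq:gram}
\bar\bY^\top\bar\bY\preceq\E[\bY^\top\bY]\preceq s(\tau\bI+\E\bH).
\end{equation}

\textbf{Step 2: Choice of predictor.} Put $\bSigma\defeq\E[\bX\bX^\top]\succeq\tau\bI_p$ and
\[
\bV\defeq\bar\bX^\top\bSigma^{-1}\bar\bX,\qquad\bW\defeq\bPi-\bar\bX^\top\bSigma^{-1}\bX,\qquad\bT\defeq\E[\bW\bW^\top].
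\]
Expanding with $\bX\bPi=\bX$ gives $\bT=\E\bPi-\bV$. Thus $\bZero\preceq\bT\preceq\bI-\bV$ and $\tr(\bT)=p-\tr(\bV)$.

For $\bC\in\R^{m\times d}$, the predictor $\bA\defeq\bC\bar\bX^\top\bSigma^{-1}$ satisfies $(\bY-\bA\bX)\bPi=\bC\bW+(\bY-\bC)\bPi$. Let $\omega\defeq b/(b-1)$. Since $1/\omega+1/b=1$, Cauchy--Schwarz gives
\[
\E R(\bA,\bZ)\le\omega\tr(\bC\bT\bC^\top)+b\|\bar\bY-\bC\|_\F^2+by^2 .
\]
Take $\bC\defeq b\bar\bY(b\bI+\omega\bT)^{-1}$. The first two terms then sum to $\tr(\bar\bY f(\bT)\bar\bY^\top)$, where
\[
f(t)\defeq\frac{\omega bt}{b+\omega t}=b-\frac{b^2}{b+\omega t}.
\]
On $[0,\infty)$, this function is operator monotone, with $0\le f(t)\le\omega t$ and $f(1)=1$. Put $\bK\defeq f(\bI-\bV)\succeq f(\bT)$. By \eqref{eq:gram},
\begin{equation}
\label{eq:step2}
\E R(\bA,\bZ)\le s\bigl(\omega\tau\tr(\bT)+\E\tr(\bH\bK)\bigr)+by^2 .
\end{equation}

\textbf{Step 3: Bounding the traces.} Since $\bar\bX\bar\bX^\top\preceq\bSigma$, there is a singular value decomposition
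\[
\bSigma^{-1/2}\bar\bX=\sum_{i=1}^p\sqrt{1-t_i}\;u_iv_i^\top,\qquad t_i\in[0,1],
\]
with orthonormal $u_i\in\R^p$ and orthonormal $v_i\in\R^d$. Let $\sigma_i\defeq u_i^\top\bSigma u_i\ge\tau$. Then
\[
\tr(\bT)=\sum_it_i,\qquad\|\bar\bX v_i\|^2=\sigma_i(1-t_i),\qquad x^2=\tr(\bSigma)-\|\bar\bX\|_\F^2=\sum_i\sigma_it_i .
\]
The matrix $\bK$ has eigenvalue $f(t_i)\le1$ on $v_i$, and eigenvalue $1$ on the orthogonal complement of the $v_i$. So $\bK\preceq\bI$, and Ky Fan's principle applied to $-\bK$ gives $\tr(\bPi\bK)\ge\sum_if(t_i)$. Therefore
\begin{align*}
\E\tr(\bH\bK)&=\E\tr\bigl((\bX-\bar\bX)\bK(\bX-\bar\bX)^\top\bigr)+\tr(\bar\bX\bK\bar\bX^\top)-\E[\lambda\tr(\bPi\bK)]\\
&\le x^2+\sum_i(\sigma_i-\tau)f(t_i)\le x^2+\omega\sum_i(\sigma_i-\tau)t_i=(1+\omega)x^2-\omega\tau\tr(\bT).
\end{align*}
Substituting into \eqref{eq:step2} gives $\E R(\bA,\bZ)\le s(1+\omega)x^2+by^2$. The value $b=\chigh(\kappa)$ solves $b^2-(2s+1)b+s=0$, which is equivalent to $s(1+\omega)=b$. This proves case (i).

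In case (ii), $p=1$ forces $\bH=\bZero$. Since $\tau\tr(\bT)\le x^2$, the bound \eqref{eq:step2} becomes $s\omega x^2+by^2$. For $b=\kappa$, we have $s\omega=\kappa$, as required.

\textbf{Step 4: The noiseless case.} In case (iii), $\bY^\top\bY\preceq s\bX^\top\bX$. Put $\bDelta\defeq\bZ-\E\bZ$ and $\bD\defeq\E[s\bDelta_X^\top\bDelta_X-\bDelta_Y^\top\bDelta_Y]$. Taking expectations gives $\bar\bY^\top\bar\bY\preceq s\bar\bX^\top\bar\bX+\bD_+$. The map $(\sqrt s\,\bar\bX v,\bD_+^{1/2}v)\mapsto\bar\bY v$, for $v\in\R^d$, is therefore a well-defined linear contraction. Extending it by zero on the orthogonal complement of its domain, we obtain
\[
\bar\bY=\bA\bar\bX+\bC\bD_+^{1/2},\qquad\|\bA\|_\op\le\sqrt s,\qquad\|\bC\|_\op\le1 .
\]
Let $\bPi_+$ project onto $\range(\bD_+)$ and let $\bPi_-\defeq\bI-\bPi_+$. Define $x_\pm,y_\pm\ge0$ by $x_\pm^2\defeq\E\|\bDelta_X\bPi_\pm\|_\F^2$ and $y_\pm^2\defeq\E\|\bDelta_Y\bPi_\pm\|_\F^2$. Then $\tr(\bD_+)=sx_+^2-y_+^2$, and
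\begin{align*}
\E R(\bA,\bZ)&\le\|\bar\bY-\bA\bar\bX\|_\F^2+\E\|\bDelta_Y-\bA\bDelta_X\|_\F^2\\
&\le sx_+^2-y_+^2+(\sqrt s\,x_++y_+)^2+(\sqrt s\,x_-+y_-)^2\\
&\le\ell(x_+^2+y_+^2)+\kappa(x_-^2+y_-^2)\le\clo(\kappa)(x^2+y^2).
\end{align*}
The third inequality uses that the form $2sx_+^2+2\sqrt s\,x_+y_+$ has largest eigenvalue $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extension}]
Fix a source $Q$ with factor $\bS$. For each factor $\bZ$ of a law in $\cG$, let $h_\bZ(\bA)\defeq R(\bA,\bZ)-b\|\bZ-\bS\|_\F^2$. This function is convex and coercive, so $\{h_\bZ\le0\}$ is compact. Given finitely many such factors, the minimax theorem of \citet{Sio58} gives
\[
\min_\bA\max_ih_{\bZ_i}(\bA)=\sup_\pi\inf_\bA\E_{i\sim\pi}h_{\bZ_i}(\bA),
\]
where $\pi$ ranges over the probability simplex. The right side is at most zero by Lemma~\ref{lem:variance}, because $\E\|\bZ-\E\bZ\|_\F^2\le\E\|\bZ-\bS\|_\F^2$. The compact sets $\{h_\bZ\le0\}$ thus have the finite intersection property, and we take $\hat\bA[Q]$ in their common intersection.

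By Lemma~\ref{lem:factor}, each $P\in\cG$ has a factor within distance $\Wtwo(P,Q)$ of $\bS$. This proves the first claim, which covers the target role. Taking $Q=P\in\cG$ shows that $\hat\bA[P]=\bA_P$. By \eqref{eq:kappa}, the regret in the source role is then at most $\kappa\eps^2\le b\eps^2$.
\end{proof}

\section{Remaining Proofs for Section~\ref{sec:computation}}

\subsection{Semidefinite Reformulation (Proof of Theorem~\ref{thm:SDP})}
\label{app:SDP}

With $\bZ=\bS+\bDelta$, the constraint in \eqref{eq:TRO} reads
\begin{equation}
\label{eq:SDP1}
R(\bA,\bZ)-\eta\|\bZ\|_\F^2+2\langle\bH,\bZ\rangle\le\gamma\qquad\forall\,\bZ\in\R^{d\times d}.
\end{equation}
Let $\bPi$ be a rank-$p$ projection. On the subspace $\{\bZ:\bZ_X\bPi=\bZ_X\}$, Lemma~\ref{lem:factor} gives $R(\bA,\bZ)\le\|\bM\bZ\bPi\|_\F^2$, with equality on the dense subset where $\bZ_X$ has rank $p$. Every $\bZ$ belongs to at least one such subspace. By continuity, \eqref{eq:SDP1} is equivalent to
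\[
\phi(\bPi)\defeq\sup_{\bZ:\,\bZ_X\bPi=\bZ_X}\bigl\{\|\bM\bZ\bPi\|_\F^2-\eta\|\bZ\|_\F^2+2\langle\bH,\bZ\rangle\bigr\}\le\gamma\qquad\text{for every }\bPi.
\]

Choose an orthogonal matrix $\begin{pmatrix}\bU&\bU'\end{pmatrix}$ with $\bU\bU^\top=\bPi$. The subspace is parametrized freely by $\bW\defeq\bZ\bU$ and $\bW'\defeq\bZ_Y\bU'$. With $\bN\defeq\eta\bI_d-\bM^\top\bM$, the expression in braces equals
\[
-\tr(\bW^\top\bN\bW)+2\langle\bH\bU,\bW\rangle-\eta\|\bW'\|_\F^2+2\langle\bH_Y\bU',\bW'\rangle .
\]
Hence $\phi$ is finite at every $\bPi$ exactly when $\bN\succeq\bZero$ and $\range(\bH)\subseteq\range(\bN)$. In that case $\eta\ge\|\bM\|_\op^2\ge1$, and
\[
\phi(\bPi)=\tr(\bPi\bH^\top\bN^\dagger\bH)+\eta^{-1}\tr\bigl((\bI-\bPi)\bH_Y^\top\bH_Y\bigr).
\]
By generalized Schur complements, the two block inequalities in the theorem are equivalent to these finiteness conditions together with $\bK_1\succeq\bH^\top\bN^\dagger\bH$ and $\bK_2\succeq\eta^{-1}\bH_Y^\top\bH_Y$. Any such $\bK_1,\bK_2$ satisfy
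\[
\max_\bPi\phi(\bPi)\le\max_\bPi\bigl\{\tr(\bPi\bK_1)+\tr((\bI-\bPi)\bK_2)\bigr\}=\tr(\bK_2)+\tr_p(\bK_1-\bK_2),
\]
with equality when they equal their lower bounds. Finally, $\tr_p(\bK_1-\bK_2)$ is the minimum of $p\tau+\tr(\bK_3)$ over $\tau\in\R$ and $\bK_3\succeq\bZero$ with $\bK_3\succeq\bK_1-\bK_2-\tau\bI$. This is the dual form of Ky Fan's principle, and it gives the remaining constraints.\qed

\end{document}
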